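\documentclass[a4paper,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\wsp}{\textsc{WSP}$(=,\neq,<)$}
\newcommand{\wspl}{\textsc{WSP}$(<)$}
\newtheorem{assumption}{Assumption}

\title{Faster Algorithms for Workflow Satisfiability with Seniority Constraints on Hierarchies of Small Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Faster Workflow Satisfiability with Seniority Constraints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The workflow satisfiability problem asks whether $k$ steps can be assigned to authorized users, drawn from a set of $n$, so that given constraints hold. For equality, inequality and seniority constraints, Crampton, Crowston, Gutin, Jones and Ramanujan solved it in time $O(nk(12\cdot3^r+4r+8)^k)$, given a tree decomposition of width $r$ of the Hasse diagram of the user hierarchy. We make the dependence on $r$ polynomial for each fixed $k$: with $m$ seniority constraints, time $2^k(r+1)^mn$ suffices, up to a factor polynomial in $k$ and $r$. A second algorithm lowers the base to $12\cdot2^r$ for every $m$. Using a recent theorem of Gaspers, we remove $r$ from the base altogether when there are at most $ak$ constraints in total, for fixed $a\ge1$. The time is then $(3a)^k$ times a polynomial whose degree depends on $a$ and $r$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, this degree must depend on $r$, and for polynomials of fixed degree the exponents of the first two algorithms are optimal up to constant factors. Finally, under a circuit version of $\mathrm{FPT}\ne\mathrm{W[1]}$, a subgraph-closed class of undirected Hasse diagrams admits time $f(k)n^{O(1)}$ exactly when its treewidth is $n^{o(1)}$.
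\end{abstract}

\section{Introduction}

An organization that automates a business process has to decide who may carry out each of its steps. Some rules concern one step and name the users authorized for it. Others relate two steps: they must be performed by the same user, or by different users, or the second must be performed by someone senior to the performer of the first. These rules may conflict. The workflow satisfiability problem, here denoted \wsp, asks whether they can all be obeyed.

The number $k$ of steps is usually far smaller than the number $n$ of users. One therefore looks for fixed-parameter tractable (FPT) algorithms, which run in time $f(k)n^{O(1)}$. For arbitrary hierarchies such an algorithm is unlikely to exist. Crampton, Crowston, Gutin, Jones and Ramanujan~\cite{CCGJR} found one for hierarchies whose Hasse diagram has bounded treewidth. Given a tree decomposition of width $r$, it takes time
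\begin{equation}\label{eq:old}
O\bigl(nk4^k(r+2+3^{r+1})^k\bigr)=O\bigl(nk(12\cdot3^r+4r+8)^k\bigr).
\end{equation}
They suggested that a faster algorithm might exist.

We give three. The first takes time $O^*(2^k(r+1)^mn)$, where $m$ is the number of seniority constraints and $O^*$ hides factors polynomial in $k$ and $r$. For a fixed workflow this is polynomial in $r$, whereas~\eqref{eq:old} is exponential. As a result, the range of treewidth for which we obtain time $f(k)n^{O(1)}$ grows from $o(\log n)$ to $n^{o(1)}$. On forests the time is $O^*(2^kn)$, against $O^*(48^kn)$ in~\eqref{eq:old}. The second algorithm is also linear in $n$, and has base at most $12\cdot2^r$ however many constraints there are.

The third algorithm has an exponential factor that does not depend on $r$ at all. For fixed $r$ and $a\ge1$, it solves instances with at most $ak$ constraints in time $(3a)^k$ times a polynomial, whose degree depends on $a$ and $r$. It relies on a theorem from a recent preprint of Gaspers~\cite{Gaspers}. None of our other results uses that theorem.

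We complement the algorithms with lower bounds. Unless $\mathrm{FPT}=\mathrm{W[1]}$, the exponents of the first two cannot be improved by more than constant factors while the polynomial factor keeps a fixed degree. Under a circuit version of this assumption, treewidth $n^{o(1)}$ is the exact limit of tractability for subgraph-closed classes.

Section~\ref{sec:wsp} defines the problem and discusses earlier work. Section~\ref{sec:td} extracts what we need from a tree decomposition. Sections~\ref{sec:linear} and~\ref{sec:base} contain the algorithms. Section~\ref{sec:hard} states the lower bounds, which are proved in the appendices, and Section~\ref{sec:end} lists open questions.

\paragraph{Terminology and Notation}
Logarithms are binary, $[p]=\{1,\dots,p\}$, and $\binom{p}{\le d}=\sum_{i\le d}\binom pi$. Connectivity, degree and treewidth of a directed or mixed graph refer to its underlying undirected graph. A class of graphs has \emph{subpolynomial treewidth} if, for every $\eta>0$, all but finitely many of its members $\Gamma$ have treewidth at most $|V(\Gamma)|^\eta$. All algorithms are deterministic.

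\section{Workflow Satisfiability}\label{sec:wsp}

An instance of \wsp\ has a set $S$ of $k$ steps, a partially ordered set $(U,<)$ of $n$ users, a list $L(s)\subseteq U$ for each step $s$, and a set of constraints $(\rho,s,s')$ with $\rho\in\{=,\ne,<\}$. The order is given by its Hasse diagram $D$, so $x\le y$ exactly when $D$ has a directed path from $x$ to $y$. The question is whether there is a \emph{valid plan}: a map $\pi:S\to U$ with $\pi(s)\in L(s)$ for every step and $\pi(s)\mathrel\rho\pi(s')$ for every constraint. In \wspl\ only seniority constraints are allowed.

For $T\subseteq S$, a \emph{partial plan} $T\to U$ is a map that obeys the lists and all constraints with both steps in $T$.

\subsection{Constraint Graphs}

As in~\cite{CCGJR}, we first merge steps that are required to be equal and intersect their lists. We reject if a constraint $\ne$ or $<$ then relates a step to itself. The remaining constraints form a mixed graph $G$ on the steps, with an edge $ss'$ for $(\ne,s,s')$ and an arc $(s,s')$ for $(<,s,s')$.

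From now on all parameters refer to $G$. We write $A$ for its set of arcs, $m=|A|$, $c$ for the total number of arcs and edges, and $d$ for the largest number of arcs at one step. Merging does not increase $k$, $m$ or $c$. For $T\subseteq S$, let $\delta(T)$ be the set of arcs with exactly one end in $T$.

\subsection{Related Work}

Wang and Li~\cite{WangLi} showed that \textsc{WSP}$(=,\ne)$ is FPT, and Crampton, Gutin and Yeo~\cite{CGY} reduced the exponential factor to $2^k$. Later work covers all user-independent constraints~\cite{Cohen} and constraints defined by nested partitions of the users~\cite{CI}. Seniority constraints belong to neither family, and we know of no earlier improvement to~\eqref{eq:old}.

Model checking gives FPT algorithms for other hierarchies, such as posets of bounded width~\cite{BGS,GHOO}. For graphs it has recently been extended to all monadically dependent classes~\cite{DMT}. Such methods can also express that two users are incomparable. That constraint makes the problem W[1]-hard already for logarithmic treewidth (Remark~\ref{rem:inc}), so reaching treewidth $n^{o(1)}$ requires an argument specific to seniority.

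We borrow several ideas. Certifying reachability by one intermediate vertex is the principle of 2-hop labels~\cite{CHKZ}. Our tables are combined by fast subset convolution~\cite{BHKK} and by Yates's coordinatewise method~\cite{Yates}. Gaspers's theorem generalizes the subexponential algorithms for 3-SAT announced in October 2026~\cite{Anthropic,OpenAI}. Our reduction to it describes a partition by a spanning forest; spanning trees also appear in recent subexponential algorithms for ordering problems~\cite{Ordering}.

The lower bound in~\cite{CCGJR} assumes the Exponential Time Hypothesis, which~\cite{Anthropic,OpenAI} contradict. We instead start from \textsc{Clique} and encode vertices by short words, a method that goes back to Cai and Juedes~\cite{CJ} and is developed by Molter~\cite{Molter}. Our use of grids in subgraph-closed classes follows the approach of Kreutzer and Tazari~\cite{KT}.

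\section{Tree Decompositions and Mediating Sets}\label{sec:td}

A \emph{tree decomposition} of $D$ is a tree $\mathcal T$ with a \emph{bag} $B_i\subseteq U$ at each node $i$, such that each arc lies within a bag and the nodes whose bags contain any given user form a nonempty subtree. Its \emph{width} is $\max_i|B_i|-1$, and the \emph{treewidth} of $D$ is the least possible width. We may assume that no bag is empty. We use the standard \emph{separation property}: if $ij$ is an edge of $\mathcal T$, then every path of $D$ that meets bags on both sides of $ij$ meets $B_i\cap B_j$.

A user $z$ lies \emph{between} $x$ and $y$ if $x\le z\le y$ or $y\le z\le x$. A set $B$ \emph{mediates} between $X$ and $Y$ if, whenever $x\in X$ and $y\in Y$ are comparable or equal, some member of $B$ lies between them.

\begin{definition}
A \emph{construction} builds pairs $(X,B)$ of nonempty sets of users by the following operations, and ends with a pair in which $X=U$.
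\begin{itemize}
\item \emph{Start:} create $(\{v\},\{v\})$.
\item \emph{Move:} from $(X,B)$ create $(X,B')$, provided that $B$ mediates between $X$ and $B'$.
\item \emph{Union:} from $(X_1,B)$ and $(X_2,B)$ create $(X_1\cup X_2,B)$, provided that $X_1$ and $X_2$ are disjoint and $B$ mediates between them.
\end{itemize}
Each move is supplied with the order on $B\cup B'$, and each union with the order on $B$. The \emph{width} is the largest size of a second component.
\end{definition}

\begin{lemma}\label{lem:construction}
From a tree decomposition of $D$ of width $r$ with $O(n)$ nodes, we can compute in time $O^*(n)$ a construction of width at most $r+1$ with $O(n)$ operations. If $D$ is a forest, we can achieve width $1$.
\end{lemma}

\begin{proof}
Root $\mathcal T$, and attach each user to the highest node whose bag contains it. Let $X_i$ consist of the users attached to $i$ or to its descendants. We build $(X_i,B_i)$ from the leaves upwards, skipping empty sets $X_i$. For each child $j$ of $i$, move $(X_j,B_j)$ to $(X_j,B_i)$. For each user $v$ attached to $i$, start $(\{v\},\{v\})$ and move it to $(\{v\},B_i)$. Then take the union of these pairs, one at a time. The operations are allowed because each such $v$ belongs to $B_i$, and each path from $X_j$ to a bag outside the subtree of $j$ meets $B_i\cap B_j$.

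It remains to compute the orders. Initialize a relation on each bag with equality and the arcs of $D$ in that bag. (As $D$ is $r$-degenerate, adjacency tests take time $O^*(1)$ after preprocessing.) Sweep $\mathcal T$ upwards and then downwards. At each node, copy the pairs of its bag that are known at its neighbours, and take the transitive closure.

To see that this is correct, cut a directed path between two users of $B_i$ at its visits to $B_i$. Each segment is an arc within $B_i$, or has its interior beyond one neighbour $j$ of $i$ and its ends in $B_j$. By induction, the upward sweep accounts for all paths within the bags of the subtree of $i$, and the downward sweep accounts for all paths. Comparisons between adjacent bags are then read off through their intersection.

If $D$ is a forest, extend its underlying graph to a rooted tree, and let $X_v$ consist of $v$ and its descendants. For a child $u$ of $v$, every path of $D$ leaving $X_u$ contains $u$ and $v$. We may therefore move each $(X_u,\{u\})$ to $(X_u,\{v\})$ and take the union of the results with $(\{v\},\{v\})$. Here $u$ and $v$ are comparable only if they are adjacent in $D$.\qed
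\end{proof}

The next lemma is Yates's method in the form we need.

\begin{lemma}\label{lem:yates}
For $i\in[\ell]$, let $\rho_i\subseteq Y_i\times Z_i$, where $|Y_i|,|Z_i|\le p$. Given the table of a set $M\subseteq\prod_iY_i$, we can compute the table of
\[
\{z:\text{some }y\in M\text{ has }(y_i,z_i)\in\rho_i\text{ for all }i\}
\]
with $O(\ell p^{\ell+1})$ lookups.
\end{lemma}

\begin{proof}
Replace $Y_i$ by $Z_i$ for one coordinate at a time. Each of the $\ell$ new tables has at most $p^\ell$ entries, and each entry is a disjunction of at most $p$ entries of the preceding table.\qed
\end{proof}

\section{FPT Algorithms Linear in the Number of Users}\label{sec:linear}

Put $b(d,r)=\binom{r+1}{\le d}$, so that $b(d,r)\le2^{r+1}$.

\begin{theorem}\label{thm:linear}
Given a tree decomposition of $D$ of width $r$ with $O(n)$ nodes, \wsp\ can be solved within each of the following time bounds:
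\begin{enumerate}
\item[(a)] $O^*\bigl(2^k(r+1)^m\,n\bigr)$;
\item[(b)] $O^*\bigl(6^k\,b(d,r)^{k+1}\,n\bigr)$, which is $O^*\bigl(2^r(12\cdot2^r)^k\,n\bigr)$.
\end{enumerate}
If $D$ is a forest, it can be solved in time $O^*(2^kn)$.
\end{theorem}

We first explain the idea. The dynamic program of~\cite{CCGJR} records how the user of each step compares with every member of a bag. Most of this information is never needed. No constraint asks for incomparability, and a seniority constraint that crosses a bag is certified by a single member of the bag. For~(a) we keep one such witness per arc. For~(b) we keep the set of witnesses at each step, discarding those that transitivity makes redundant.

The theorem follows by applying the next two lemmas to the constructions of Lemma~\ref{lem:construction}. (If $d=0$, then (b) follows from (a).)

\begin{lemma}\label{lem:witness}
Given a construction of width $w$ with $O(n)$ operations, the instance can be solved in time $O^*(2^kw^{m+1}n)$.
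\end{lemma}

\begin{proof}
Let $\tau:A\to B$. A partial plan $\pi$ on $T$ \emph{respects} $\tau$ if every arc $e=(s,s')\in\delta(T)$ satisfies $\pi(s)\le\tau(e)$ when $s\in T$, and $\tau(e)\le\pi(s')$ when $s'\in T$. For each pair $(X,B)$ of the construction, let $F_{X,B}(T,\tau)$ be $1$ if some partial plan $T\to X$ respects $\tau$, and $0$ otherwise. Since $\delta(S)=\emptyset$, the last table gives the answer. We show how to compute each table in time $O^*(2^kw^{m+1})$.

\paragraph{Start.}
For each entry there is only one map $T\to\{v\}$ to check.

\paragraph{Move.}
We have $F_{X,B'}(T,\tau')=1$ if and only if $F_{X,B}(T,\tau)=1$ for some $\tau$ with $\tau(e)\le\tau'(e)$ on the arcs leaving $T$ and $\tau'(e)\le\tau(e)$ on the arcs entering $T$. Sufficiency is transitivity. For necessity, let $\pi$ respect $\tau'$. For each $e\in\delta(T)$ with end $s\in T$, choose $\tau(e)\in B$ between $\pi(s)$ and $\tau'(e)$, and choose the other values arbitrarily. So the table can be computed by applying Lemma~\ref{lem:yates} once for each $T$.

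\paragraph{Union.}
Let $X=X_1\cup X_2$ and
\[
H(T,\tau)=\sum_{T_1\subseteq T}F_{X_1,B}(T_1,\tau)\,F_{X_2,B}(T\setminus T_1,\tau).
\]
We claim that $F_{X,B}(T,\tau')=1$ if and only if $H(T,\tau)>0$ for some $\tau$ that agrees with $\tau'$ on $\delta(T)$.

Suppose that the term for $T_1$ is nonzero. Put $T_2=T\setminus T_1$ and combine the two partial plans into a map $\pi$. They use disjoint sets of users, so every edge between $T_1$ and $T_2$ is satisfied. Every arc $e=(s,s')$ between these sets has $\pi(s)\le\tau(e)\le\pi(s')$ and $\pi(s)\ne\pi(s')$, so it is satisfied too. Since $\delta(T)\subseteq\delta(T_1)\cup\delta(T_2)$, the partial plan $\pi$ respects $\tau'$.

Conversely, let $\pi:T\to X$ respect $\tau'$, and put $T_i=\pi^{-1}(X_i)$. For each arc between $T_1$ and $T_2$, change its value under $\tau'$ to a member of $B$ lying between the users of its ends. The resulting map $\tau$ agrees with $\tau'$ on $\delta(T)$ and makes the term for $T_1$ nonzero. This proves the claim.

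For fixed $\tau$, the function $H(\cdot,\tau)$ is a subset convolution. All its values can be found with $O(k^22^k)$ operations on $O(k)$-bit integers~\cite{BHKK}. Lemma~\ref{lem:yates} then gives $F_{X,B}$.\qed
\end{proof}

\begin{lemma}\label{lem:bracket}
Let $d\ge1$ and $b=b(d,r)$. Given a construction of width at most $r+1$ with $O(n)$ operations, the instance can be solved in time $O^*(6^kb^{k+1}n)$.
\end{lemma}

\begin{proof}
A \emph{bracket} over $B$ is a pair $(P,Q)$ of antichains in $B$ such that $|P|+|Q|\le d$ and $p\le q$ for all $p\in P$, $q\in Q$. A user $x$ \emph{fits} it if $p\le x$ for all $p\in P$ and $x\le q$ for all $q\in Q$. A bracket $(P,Q)$ \emph{implies} $(P',Q')$ if each member of $P'$ is at most some member of $P$, and each member of $Q'$ is at least some member of $Q$. In that case every user who fits the first fits the second.

We count brackets by the set $Z=P\cup Q$, which has at most $b$ possible values. If $P$ and $Q$ intersect, they are the same singleton, which gives at most $r+1$ brackets. If one of them is empty, then $Z$ is an antichain and arises at most twice. Otherwise $Z$ is not an antichain, and $P$ and $Q$ are its sets of minimal and maximal elements. As $Z=\emptyset$ arises once, there are at most $\beta=2b+r$ brackets. Since $b\ge r+2$, we have $2\beta+1\le6b$.

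A \emph{$T$-signature} $\sigma$ gives each $s\in T$ a bracket $(P_s,Q_s)$, where $|P_s|$ is at most the number of arcs of $\delta(T)$ entering $s$, and $|Q_s|$ is at most the number leaving $s$. Let $F_{X,B}(T,\sigma)=1$ if some partial plan $\pi:T\to X$ \emph{fits} $\sigma$, meaning that each $\pi(s)$ fits its bracket. Again the last table gives the answer, and start operations are immediate.

\paragraph{Move.}
We have $F_{X,B'}(T,\sigma')=1$ if and only if $F_{X,B}(T,\sigma)=1$ for some $\sigma$ whose brackets imply those of $\sigma'$. Only necessity needs proof. Let $\pi$ fit $\sigma'$. Replace each member of the bracket of $s$ by a member of $B$ lying between it and $\pi(s)$. Keep only the maximal lower bounds and the minimal upper bounds. Neither set grows, so this gives the required $T$-signature.

\paragraph{Union.}
For disjoint sets $T_1,T_2$, call a $T_1$-signature $\sigma_1$ and a $T_2$-signature $\sigma_2$ \emph{compatible} if $F_{X_i,B}(T_i,\sigma_i)=1$ for $i=1,2$, and every arc $(s,s')$ between $T_1$ and $T_2$ has $q\le p$ for some $q\in Q_s$ and $p\in P_{s'}$. We claim that $F_{X_1\cup X_2,B}(T,\sigma)=1$ if and only if there is a compatible pair with $T_1\cup T_2=T$ whose brackets imply those of $\sigma$.

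Given such a pair, combine the two partial plans. They use disjoint sets of users, and each arc between them has $\pi(s)\le q\le p\le\pi(s')$. So the result is a partial plan, and it fits $\sigma$.

Conversely, let $\pi$ fit $\sigma$, and put $T_i=\pi^{-1}(X_i)$. For each arc $(s,s')$ between $T_1$ and $T_2$, choose a member of $B$ between $\pi(s)$ and $\pi(s')$, and add it to $Q_s$ and $P_{s'}$. Again keep only the maximal lower bounds and minimal upper bounds. Each addition at a step of $T_i$ is paid for by an arc of $\delta(T_i)\setminus\delta(T)$, so we obtain a $T_1$-signature and a $T_2$-signature. They are compatible and their brackets imply those of $\sigma$.

\medskip
A union has at most $(2\beta+1)^k\le(6b)^k$ candidate pairs, which we check one by one. In both operations, we pass to the implied signatures by Lemma~\ref{lem:yates}. This costs $O^*(\sum_T\beta^{|T|+1})=O^*(\beta(\beta+1)^k)$ per operation, which is within the stated bound.\qed
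\end{proof}

\begin{corollary}\label{cor:subpoly}
If $D$ ranges over a class of subpolynomial treewidth, then \wsp\ can be solved in time $f(k,\varepsilon)\,n^{1+\varepsilon}$ for some function $f$ and every $\varepsilon>0$. No tree decomposition need be supplied.
\end{corollary}

\begin{proof}
If $D$ has treewidth at most $r$, where $r\ge2$, a decomposition of width $O(r^2)$ can be found in time $r^{O(1)}n\log n$~\cite{FLPSW}. Contracting each bag that is contained in a neighbouring bag leaves at most $n$ nodes. Theorem~\ref{thm:linear}(a) now gives total time $r^{O(k^2)}n\log n$. For fixed $k$ this is $n^{1+o(1)}$.\qed
\end{proof}

The function $f$ is computable if the sizes of the exceptional graphs in the definition of subpolynomial treewidth are computably bounded in terms of $\eta$.

\section{Removing the Treewidth from the Base}\label{sec:base}

We now allow a polynomial factor of higher degree. Recall that $c$ counts both the arcs and the edges of $G$.

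\begin{theorem}[using Proposition~\ref{prop:ring} below]\label{thm:base}
For every $r$ and $\varepsilon>0$ there is a constant $C$ such that, when $D$ has treewidth at most $r$, \wsp\ can be solved in time
\[
O\Bigl(\tbinom{c}{\le k}\,2^{\varepsilon c}\,(k+n)^C\Bigr).
\]
In particular, for fixed $a\ge1$, such instances with $c\le ak$ can be solved in time $O((3a)^k(k+n)^{C})$, where $C$ depends on $a$ and $r$.
\end{theorem}

A \emph{ring CSP} has variables with finite domains and a collection of functions with values in a commutative ring. Each function depends on a set of variables, its \emph{scope}. The \emph{width} of a function is the logarithm of the number of assignments to its scope. The \emph{partition function} is the sum, over all assignments, of the product of the functions.

\begin{proposition}[Gaspers {\cite[Theorem 27]{Gaspers}}]\label{prop:ring}
If the widths in a ring CSP are at most $W_0$ and sum to $W$, then its partition function can be computed with $2^{O(W/\sqrt{\log(2+W/W_0)})}$ operations, apart from reading the input. A ring operation, or an oracle evaluation of one of the functions, counts as one operation. The implied constant is absolute.
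\end{proposition}

The bound increases with $W$, so an upper bound on the sum of the widths may be used for $W$.

We would like to cut a plan into about $2^h$ small pieces, with a function for each piece and a witness variable for each constraint between pieces. Proposition~\ref{prop:ring} then saves a factor $\sqrt h$ in the exponent. However, naming the piece of a step, or the bag of a witness, takes $h$ bits, which outweighs the saving. We avoid this by using connected pieces. The number of partitions then does not depend on $h$, and a cheap guess leaves only $h^3$ possible bags for each witness.

\paragraph{Preparation.}
Since $r$ is fixed, we can compute a tree decomposition $\mathcal T$ of width at most $r$ with $O(n)$ nodes~\cite{Bodlaender}. By duplicating bags we make its maximum degree at most three. Let $h$ be a large integer depending only on $r$ and $\varepsilon$, and put
\[
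\theta=2c/2^h.
\]
We assume that $\theta\ge2h^2$. Otherwise every component of $G$ has bounded size, and we apply Theorem~\ref{thm:linear} to each. The \emph{weight} of a set of steps is the sum of their degrees in $G$, so $S$ has weight $2c$. A set is \emph{large} if its weight exceeds $\theta$.

A node $i$ of $\mathcal T$ partitions $U$ into \emph{cells}. These are the singletons of $B_i$ and at most three \emph{branches}, where a branch consists of the users outside $B_i$ that occur in one component of $\mathcal T-i$. We define \emph{tests at $i$}, which are pairs of sets of users. The tests for an edge are the pairs $(Y,U\setminus Y)$ with $Y$ a cell. The tests for an arc are
\[
(\{x:x\le z\},\{y:z<y\})\quad\text{and}\quad(\{x:x<z\},\{y:z\le y\})\qquad(z\in B_i).
\]
A map $\pi$ \emph{passes} a test $(Y,Z)$ for $(\rho,s,s')$ if $\pi(s)\in Y$ and $\pi(s')\in Z$. Each constraint has at most $2r+4$ tests at $i$, and passing one of them implies the constraint. Conversely, if $\pi$ satisfies a constraint and maps its ends to different cells at $i$, then it passes a test at $i$. For arcs this follows from the separation property.

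\begin{definition}
Let $S'$ be a large connected set of steps, each of degree at most $\theta$. An \emph{outline} of $S'$ consists of:
\begin{enumerate}
\item a partition of $S'$ into connected \emph{parts} of weight at most $\theta$, where a part is called \emph{light} if its weight is below $h^2$ and \emph{heavy} otherwise;
\item sets $J_1,\dots,J_{2^h}$, each of at most $h$ nodes of $\mathcal T$;
\item an index $\lambda(P)\in[2^h]$ for each heavy part $P$.
\end{enumerate}
For a heavy part put $J(P)=J_{\lambda(P)}$. For a light part let $J(P)$ be the union of $J(P')$ over the heavy parts $P'$ adjacent to $P$. A test for a constraint between distinct parts $P,P'$ is \emph{available} if it is a test at a node of $J(P)\cap J(P')$.
\end{definition}

A light part has fewer than $h^2$ neighbours, so $|J(P)|\le h^3$ for every part.

\begin{lemma}\label{lem:outline}
For every partial plan $\pi$ on $S'$ there is an outline in which $\pi$ passes an available test for each constraint between distinct parts.
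\end{lemma}

\begin{proof}
We split $S'$ recursively, group the resulting sets into regions, and form the parts within the regions.

\paragraph{Splitting.}
Let $K$ be a large connected set, initially $S'$. Place the weight of each $s\in K$ on a node whose bag contains $\pi(s)$. Choose a node $i(K)$ such that each component of $\mathcal T-i(K)$ carries at most half of this weight. The \emph{children} of $K$ are the singletons $\{s\}\subseteq K$ with $\pi(s)\in B_{i(K)}$, and the components of $G[K\cap\pi^{-1}(Y)]$ for the branches $Y$ at $i(K)$. Large children are split again. The others are called \emph{terminal}, and the terminal sets partition $S'$.

Adjacent steps have different users. Hence a constraint between two children of $K$ has its ends mapped to different cells, and $\pi$ passes a test for it at $i(K)$.

No singleton is large, so a large child has at most half the weight of its parent. A chain of large sets of the recursion therefore has at most $h$ members. Call the minimal large sets of the recursion \emph{cores}. They are disjoint, so there are fewer than $2^h$ of them. For each core $\Lambda$ put
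\[
J_\Lambda=\{i(K):K\supseteq\Lambda\text{ is a large set of the recursion}\}.
\]
These sets, padded with empty sets, form item~2 of the outline.

\paragraph{Regions.}
We claim that each large set $K$ of the recursion can be partitioned into connected \emph{regions} $R_\Lambda\supseteq\Lambda$, one for each core $\Lambda\subseteq K$, such that each region is a union of terminal sets and
\begin{equation}\label{eq:region}
\text{every large set $K'\subseteq K$ of the recursion that meets $R_\Lambda$ contains $\Lambda$.}
\end{equation}
A core is its own region. For any other $K$, begin with the regions of its large children. Add its terminal children one at a time, each to an adjacent region; since $K$ is connected, this exhausts them. Property~\eqref{eq:region} is trivial for $K'=K$. Any other $K'$ lies in a large child and misses the added sets, so the property holds by induction. We use the regions obtained for $K=S'$.

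\paragraph{Parts.}
Begin with the terminal sets as parts. As long as some region contains two adjacent light parts, merge them. A merged part has weight below $2h^2\le\theta$. At the end, give each heavy part in $R_\Lambda$ the index of $J_\Lambda$. Since $R_\Lambda$ is large and connected, each light part in it is adjacent to another part in it, and that part is heavy. Thus $J(P)\supseteq J_\Lambda$ for every part $P\subseteq R_\Lambda$.

Now consider a constraint between distinct parts $P$ and $P'$. Its ends lie in distinct terminal sets, so they lie in distinct children of some large set $K$, and $\pi$ passes a test for it at $i(K)$. As $K$ meets the regions of both $P$ and $P'$, property~\eqref{eq:region} gives $i(K)\in J(P)\cap J(P')$.\qed
\end{proof}

\begin{lemma}\label{lem:solve}
Put $\xi=\log((2r+4)h^3)$. Given an outline, we can decide in time $2^{O(c\xi/\sqrt h)}(k+n)^{O(1)}$ whether some partial plan on $S'$ passes an available test for each constraint between distinct parts. The constant in the exponent of $2$ is absolute.
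\end{lemma}

\begin{proof}
Form a ring CSP with one variable for each constraint between distinct parts. Its domain is the set of available tests, which has size at most $2^\xi$. Each part $P$ has a function $f_P$, whose scope consists of the variables of the constraints with exactly one end in $P$. To evaluate it, intersect the list of each step of $P$ with the corresponding side of every test chosen at that step. The value is $1$ if $P$ has a partial plan with these lists, and $0$ otherwise.

The required partial plan exists exactly when some assignment makes every $f_P$ equal to $1$. We count these assignments modulo a power of two exceeding $2^{c\xi}$. The count is then exact, and ring operations take polynomial time.

Each width is at most $W_0=\theta\xi$, and the widths sum to at most $W=2c\xi=2^hW_0$. So Proposition~\ref{prop:ring} uses $2^{O(c\xi/\sqrt h)}$ operations. A part has at most $\theta$ steps and at most $\theta$ arcs. By Theorem~\ref{thm:linear}(a), one evaluation takes time $(2r+2)^\theta(k+n)^{O(1)}$, and $(2r+2)^\theta\le2^{2c\xi/2^h}$.\qed
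\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:base}.}
Fewer than $2^h$ steps have degree above $\theta$. Try all partial plans on these steps, of which there are at most $n^{2^h}$. For each, remove the conflicting users from the lists of the other steps, delete the assigned steps, and solve the remaining components separately. Weights still refer to the original graph $G$.

A component that is not large takes time $(2r+2)^\theta(k+n)^{O(1)}$ by Theorem~\ref{thm:linear}(a). For a large component, apply Lemma~\ref{lem:solve} to every outline. By Lemma~\ref{lem:outline}, this decides whether it has a partial plan.

A partition into connected parts is determined by a spanning forest, and hence by a set of at most $k$ constraints. There are at most $2c/h^2$ heavy parts, each with $2^h$ possible indices. So we can list the outlines by trying at most
\[
\tbinom c{\le k}\cdot O(n)^{h2^h}\cdot2^{2c/h}
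\]
choices. The total time is therefore $\binom c{\le k}2^{O(c\xi/\sqrt h)}$ times a polynomial of degree $O(h2^h)$. For fixed $r$, the ratio $\xi/\sqrt h$ tends to $0$ as $h$ grows. Choosing $h$ large enough proves the first statement.

If $c\le ak$, then $\binom c{\le k}\le(ea)^k$. The second statement follows on choosing $\varepsilon$ with $e\,2^{\varepsilon a}\le3$.\qed

\section{Hardness}\label{sec:hard}

Our first lower bound shows that both exponents in Theorem~\ref{thm:linear} have the right order of magnitude when the polynomial factor has fixed degree. It is proved in Appendix~\ref{app:tight}.

\begin{theorem}\label{thm:tight}
Let $C$ be a constant, and let $f$, $g$ and $d_0$ be computable nondecreasing functions with positive integer values, with $g$ unbounded and $d_0\ge3$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm solves \wspl, given a tree decomposition of width $r\ge5$,
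\begin{enumerate}
\item[(a)] in time $f(k)\,(r+1)^{k^2/g(k)}\,(k+n)^C$, or
\item[(b)] in time $f(r)\,b(d_0(r),r)^{k/g(r)}\,(k+n)^C$ on the instances with $d\le d_0(r)$.
\end{enumerate}
\end{theorem}

Since $m\le k^2$, part~(a) shows that the exponent $m$ in Theorem~\ref{thm:linear}(a) cannot be replaced by $m/g(k)$. Part~(b) with $d_0(r)=r+3$ excludes the factor $2^{rk/g(r)}$. With $d_0=3$, it excludes time $f(r)2^{O(k)}(k+n)^C$ even when $c\le3k/2$. Thus, under the same assumption, no single algorithm achieves Theorem~\ref{thm:base} with a degree independent of $r$ and a computable leading constant.

For a converse to Corollary~\ref{cor:subpoly}, we have to allow for classes whose graphs of large treewidth are rare or hard to find. We therefore use the following nonuniform strengthening of $\mathrm{FPT}\ne\mathrm{W[1]}$.

\begin{assumption}\label{ass}
For every $\kappa$ there is a $q$ such that, for all sufficiently large $N$, no Boolean circuit of size $N^\kappa$ decides whether an $N$-vertex graph has a clique of size $q$.
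\end{assumption}

\begin{theorem}\label{thm:classes}
Let $\mathcal C$ be a class of undirected graphs, and restrict \wsp\ to instances in which the underlying graph of $D$ belongs to $\mathcal C$.
\begin{enumerate}
\item[(a)] Suppose that $\mathcal C$ is closed under subgraphs and Assumption~\ref{ass} holds. Then the problem can be solved in time $f(k)n^{O(1)}$ for some function $f$ if and only if $\mathcal C$ has subpolynomial treewidth.
\item[(b)] Suppose that $\mathcal C$ is closed under minors and $\mathrm{FPT}\ne\mathrm{W[1]}$. Then the problem is FPT if and only if $\mathcal C$ has bounded treewidth.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:classes}.

\section{Concluding Remarks}\label{sec:end}

On a hierarchy of treewidth $r$, each seniority constraint costs at most a factor $r+1$, on top of the factor $2^k$ known for \textsc{WSP}$(=,\ne)$. This extends tractability to subpolynomial treewidth, which under Assumption~\ref{ass} is as far as one can go for subgraph-closed classes. The algorithms of Theorem~\ref{thm:linear} use only simple table operations. Theorem~\ref{thm:base} is of theoretical interest, as its polynomial has very high degree.

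Two questions remain. The base in Theorem~\ref{thm:base} grows with the density $c/k$. Is there an absolute constant $\alpha$ such that, for every fixed $r$, all instances can be solved in time $\alpha^k$ times a polynomial? Secondly, can the factor $\binom c{\le k}$ be removed, leaving $2^{\varepsilon c}$ times a polynomial whose degree depends on $r$ and $\varepsilon$?

\appendix

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Both parts use one reduction, in which a bundle of arcs compares two words letter by letter. A \emph{channel} is a digraph without isolated vertices in which every vertex is a source or a sink, together with a colouring of its arcs. The colouring must have the following property: for every arc $e=(s,s')$, an arc at $s$ and an arc at $s'$ have the same colour only if both are $e$.

\begin{lemma}\label{lem:channel}
Let $K$ be a channel with $p$ vertices, $\mu\ge1$ arcs and colours from $[\gamma]$. Let $\Gamma$ be a graph with $N\le t^\mu$ vertices, and let $q\ge3$. In time polynomial in $p,\gamma,t,q,N$ we can construct an instance of \wspl\ that has a valid plan if and only if $\Gamma$ has a clique of size $q$. It satisfies $p\le k\le2q^2p$ and $n\le\gamma t+2q^2pN^2$, its value of $d$ exceeds the maximum degree of $K$ by at most two, and it comes with a tree decomposition of width $\gamma t+1$.
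\end{lemma}

\begin{proof}
Identify the vertices of $\Gamma$ with distinct words over $[t]$ whose positions are the arcs of $K$. Create a set $[\gamma]\times[t]$ of users, called \emph{hubs}. For a word $x$ and a vertex $s$ of $K$, put
\[
Z_x(s)=\{(\text{colour of }e,\ x_e):e\text{ is an arc at }s\}.
\]
By the colouring property, every arc $e=(s,s')$ satisfies
\begin{equation}\label{eq:letter}
Z_x(s)\cap Z_y(s')\ne\emptyset\iff x_e=y_e.
\end{equation}

For each ordered pair $(i,j)$ of distinct elements of $[q]$, take a copy $K_{ij}$ of $K$. Its vertices are steps and its arcs are seniority constraints. Its sources belong to the \emph{vertex block} $i$, and its sinks to the \emph{edge block} $\{i,j\}$. The \emph{rows} of a vertex block are the vertices of $\Gamma$. The rows of the block $\{i,j\}$ are the assignments $(y^i,y^j)$ of adjacent vertices of $\Gamma$ to $i$ and $j$.

For each row of each block, create a new user called its \emph{anchor}, and a new user for each step of the block. The list of a step consists of the users created for it. The arcs of $D$ are as follows.
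\begin{itemize}
\item In row $x$ of a vertex block, the user for $s$ has arcs to the anchor and to the hubs in $Z_x(s)$.
\item In row $(y^i,y^j)$ of an edge block, the user for a step $s'$ of $K_{ij}$ has arcs from the anchor and from the hubs in $Z_{y^i}(s')$. Steps of $K_{ji}$ use $y^j$ in the same way.
\end{itemize}
The only directed paths with two arcs go from a vertex block through a hub to an edge block. So $D$ is a Hasse diagram. Deleting the hubs leaves disjoint stars, which gives the tree decomposition.

Finally, order the steps in each block. For every two consecutive steps, add a \emph{link step} whose list is the set of anchors of the block. Require it to be senior to both steps in a vertex block, and junior to both in an edge block. The bounds on $k$, $n$ and $d$ follow.

An anchor is comparable only with the users of its own row. Hence the link constraints say exactly that each block uses a single row. By~\eqref{eq:letter}, the arcs of $K_{ij}$ are then all satisfied exactly when the row of block $i$ equals the entry $y^i$ of the row of block $\{i,j\}$. A valid plan therefore exists if and only if the vertex blocks can choose pairwise adjacent vertices.\qed
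\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:tight}.}
Let $(\Gamma,q)$ be an instance of the W[1]-hard problem \textsc{Clique}, with $N\ge2$ vertices and $q\ge3$. In each part we choose a channel so that the supposed algorithm decides the instance of Lemma~\ref{lem:channel} in time $f'(q)N^{O(1)}$, with $f'$ computable. When necessary, we increase the width of the decomposition by adding isolated users to a bag.

(a) Choose $\ell\ge2$ with $g(\ell)\ge16q^4$. Let $K$ have $\ell$ sources, $\ell$ sinks and all $\ell^2$ arcs between them, each with its own colour. Put $t=\lceil N^{1/\ell^2}\rceil$. Then $\ell\le k\le4q^2\ell$, so $k^2/g(k)\le\ell^2$. Also $r+1=\ell^2t+2\le4\ell^2N^{1/\ell^2}$. Hence
\[
(r+1)^{k^2/g(k)}\le(4\ell^2)^{\ell^2}N.
\]
Both $k$ and $n/N^2$ are bounded by computable functions of $q$, which gives the required time.

(b) Choose $r\ge5$ with $g(r)\ge36q^2$, and put
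\[
\Delta=\min\Bigl\{d_0(r)-2,\Bigl\lfloor\frac{r-1}4\Bigr\rfloor\Bigr\}\ge1,
\qquad t=\Bigl\lfloor\frac{r-1}{2\Delta}\Bigr\rfloor\ge2.
\]
We first show that $b=b(d_0(r),r)$ is at most $t^{9\Delta}$. If $\Delta=\lfloor(r-1)/4\rfloor$, then $r+1\le9\Delta$, and $b\le2^{r+1}$ suffices. Otherwise $d_0(r)=\Delta+2\le3\Delta\le r+1$. Since $r+1\le\Delta(2t+3)\le\Delta t^3$, we get
\[
b\le\Bigl(\frac{e(r+1)}{3\Delta}\Bigr)^{3\Delta}\le t^{9\Delta}.
\]

Orient the hypercube on $\{0,1\}^\Delta$ from the vertices of even parity to those of odd parity. Colour each arc by the coordinate it changes and the value of that coordinate at its tail. If an arc at a source $s$ and an arc at an adjacent sink $s'$ have the same colour, then $s$ and $s'$ differ in that coordinate, so both arcs are $(s,s')$. This is therefore a channel with at most $2\Delta$ colours.

Let $K$ consist of as few disjoint copies of this channel as make $t^\mu\ge N$, all using the same colours. Then $t^\mu\le t^{\Delta2^\Delta}N$ and $p=2\mu/\Delta$. The instance has $d\le\Delta+2\le d_0(r)$, and its width $2\Delta t+1$ can be raised to exactly $r$. As $k\le4q^2\mu/\Delta$,
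\[
b^{k/g(r)}\le t^{9\Delta k/(36q^2)}\le t^\mu\le t^{\Delta2^\Delta}N.
\]
Here $r$, $\Delta$ and $t$ are computable from $q$, and $k+n$ is at most a computable function of $q$ times $N^2\log N$. This again gives the required time.\qed

\begin{remark}\label{rem:inc}
Suppose that we could also require two steps to have incomparable users. In Lemma~\ref{lem:channel}, replace $K$ by one such constraint, and use binary words of length $\lceil\log N\rceil$. Place the user for $x$ in a vertex block below the hubs $(i,x_i)$, and the user for $y$ in an edge block above the hubs $(i,1-y_i)$. These users are incomparable exactly when $x=y$. The instance has $O(q^2)$ steps and treewidth $O(\log n)$, so this variant is W[1]-hard for logarithmic treewidth.
\end{remark}

\section{Proof of Theorem~\ref{thm:classes}}\label{app:classes}

An instance of \textsc{Grid Tiling with $\le$} consists of sets $M_{ij}\subseteq[M]^2$ for $i,j\in[\ell]$. The task is to choose $(x_{ij},y_{ij})\in M_{ij}$ such that $x_{ij}\le x_{i+1,j}$ and $y_{ij}\le y_{i,j+1}$ wherever these are defined. There is a polynomial-time reduction to it from \textsc{Clique} in which $\ell=O(q)$ and $M$ is polynomial in $N$; see~\cite{MS} and~\cite[Sec.~14.4]{Book}.

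Let $W_h$ be the digraph with vertices $u_{ij},v_{ij}$ for $i,j\in[h]$ and arcs
\[
u_{ij}\to v_{ij},\qquad v_{ij}\to u_{i+1,j},\qquad v_{ij}\to u_{i,j+1},
\]
wherever these are defined. It is acyclic and has maximum degree at most three. Placing $u_{ij}$ at $(2i+j,j)$ and $v_{ij}$ at $(2i+j+1,j)$ shows that its underlying graph is a subgraph of a $3h\times3h$ grid.

\begin{lemma}\label{lem:grid}
Let $h\ge\ell M$, and let $W$ be obtained from $W_h$ by replacing arcs with directed paths. Given $W$ with its vertices $u_{ij}$ marked, an instance of \textsc{Grid Tiling with $\le$} reduces in polynomial time to an instance of \wspl\ with $\ell^2$ steps whose Hasse diagram is a subgraph of $W$.
\end{lemma}

\begin{proof}
Order the vertices of $W$ by reachability. Then $u_{ij}\le u_{i'j'}$ exactly when $i\le i'$ and $j\le j'$. Create steps $s_{ij}$ with lists
\[
L(s_{ij})=\{u_{(i-1)M+y,\,(j-1)M+x}:(x,y)\in M_{ij}\},
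\]
and impose the constraints $(<,s_{ij},s_{i+1,j})$ and $(<,s_{ij},s_{i,j+1})$. In the first constraint the first index of the user always increases strictly, so the constraint says $x_{ij}\le x_{i+1,j}$. Likewise, the second says $y_{ij}\le y_{i,j+1}$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:classes}.}
The algorithms are given by Corollary~\ref{cor:subpoly}, so we prove the lower bounds.

(a) Suppose that $\mathcal C$ does not have subpolynomial treewidth. Then, for some $\eta>0$, infinitely many $\Gamma\in\mathcal C$ have treewidth at least $|V(\Gamma)|^\eta$. Chekuri and Chuzhoy~\cite{CC} proved that, for an absolute constant $\zeta>0$, every graph of treewidth $r$ has a square grid minor of side $\Omega(r^\zeta)$. Hence there is $\eta'>0$ such that infinitely many $\Gamma\in\mathcal C$ have a $3h\times3h$ grid minor with $h=\lfloor|V(\Gamma)|^{\eta'}\rfloor$.

A minor of maximum degree at most three is a topological minor. So each such $\Gamma$ has a subgraph that can be oriented as a digraph $W$ of Lemma~\ref{lem:grid}. The underlying graphs of all subgraphs of $W$ belong to $\mathcal C$.

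Let $\alpha$ be an absolute constant such that, for each fixed $q$ and all large $N$, the reduction from \textsc{Clique} has $\ell M\le N^\alpha$. For each $\Gamma$ as above, put $N=\lfloor h^{1/\alpha}\rfloor$. When $\Gamma$ is large, $|V(W)|\le N^{2\alpha/\eta'}$.

Now suppose that the restricted problem can be solved in time $f(k)n^{O(1)}$. With $W$ as advice, Lemma~\ref{lem:grid} lets us detect cliques of size $q$ in $N$-vertex graphs in time $f'(q)N^{O(1)}$, where the exponent does not depend on $q$. Convert this computation to a circuit. We obtain a constant $\kappa$ such that, for every $q$, circuits of size $N^\kappa$ exist for infinitely many $N$. This contradicts Assumption~\ref{ass}.

(b) A minor-closed class of unbounded treewidth contains all grids and their subgraphs. Lemma~\ref{lem:grid} with $W=W_{\ell M}$ therefore shows that the restricted problem is W[1]-hard.\qed

\end{document}
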